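\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\1}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\Obs}{\mathsf{Obs}}
\newcommand{\Tc}{T_{\mathrm{coh}}}
\newcommand{\tp}{\mathsf T}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\hgt}{ht}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Optimal Sample Complexity of Classical Shadows\\ with Limited Coherence}
\author{Claude}
\date{Autonomous unpublished manuscript}

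\begin{document}
\maketitle

\begin{abstract}
We consider classical shadows of a $d$-dimensional state of rank at most $r$,
when measurements are adaptive but act on at most $k$ copies each. The task
is to predict $M$ observables, of operator norm at most one and centered
squared Frobenius norm at most $F$, to accuracy $\eps$ with probability
$1-\delta$. With $\ell=\max\{\log(2M),\log(1/\delta)\}$, we show that the
optimal number of copies is
\[
 \Theta\!\left(\frac{\ell}{\eps^2}
 +\min\left\{\frac{\sqrt{rF\ell}}{\eps},\frac{(F\ell)^{2/3}}{\eps^{4/3}}\right\}
 +\min\left\{\frac rk,\frac1{\sqrt k}\right\}
  \frac{\min\{F\ell,\;Fr^2+r\ell\}}{\eps^2}\right).
\]
The upper bound is nonadaptive and holds in every dimension. The lower bound
holds once $d$ is at least the sixth power of this rate. For $r\ge F$ it
needs only $\ell\lesssim dF$. The first two terms are Svetlichnyy's lower
bound for fully coherent protocols. The third is the price of limited
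coherence, which was left open in that work. In particular, single-copy shadows of
pure states cost $\Theta((F+\ell)/\eps^2)$ copies in large dimension.
\end{abstract}

\tableofcontents

\section{Introduction}

A classical shadow is a measurement record from which one can predict
expectation values of observables that are announced only
later~\cite{HKP}. Huang, Kueng and Preskill showed that $O(F\ell/\eps^2)$
single-copy measurements suffice. Joint measurements can do much
better~\cite{GPS,PSW,PSTW,KW}. Svetlichnyy~\cite{Sve} recently proved that
even a joint measurement of all copies needs a constant multiple of
\begin{equation}\label{eq:Tcoh}
 \Tc:=\frac{\ell}{\eps^2}
 +\min\left\{\frac{\sqrt{rF\ell}}{\eps},\frac{(F\ell)^{2/3}}{\eps^{4/3}}\right\}
\end{equation}
copies. That paper asks for the optimal sample complexity when a measurement
may act on at most $k$ copies. Its bound does not depend on $k$, and for
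small $k$ it can be quadratically smaller than the known upper bounds.

We answer this question. Put
\begin{equation}\label{eq:Tstar}
 \kappa:=\min\left\{\frac rk,\frac1{\sqrt k}\right\},\qquad
 T_*:=\Tc+\kappa\,\frac{\min\{F\ell,\;Fr^2+r\ell\}}{\eps^2}.
\end{equation}
We strengthen the lower bound from $\Tc$ to $T_*$ for adaptive protocols in
sufficiently large dimension. We also give a nonadaptive protocol with
$O(T_*)$ copies in every dimension. Thus the worst-case sample complexity
over $d$ is determined up to universal constants in all of
$r,F,k,M,\eps,\delta$.

A variance calculation suggests that the last term of \eqref{eq:Tstar}
should be $\kappa F\ell/\eps^2$. This is correct when $\ell\le r^2$ or
$F\le r$. Beyond that range, the dependence on $F$ and $\ell$ becomes
additive. Reaching the additive rate requires a new, nonlinear estimator.

For the lower bound we follow~\cite{Sve} in revealing a correlated
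observable after the measurement. The new difficulty is to show that
adaptively chosen blocks cannot imitate one large coherent measurement. We
prove that the second moment of the likelihood ratio nearly factorizes over
the blocks. For the upper bound we couple the measurement record to a
low-rank matrix in Gaussian noise. We then estimate a quadratic functional
of that matrix by counting negative eigenvalues of a family of quadratic
forms.

Sections~\ref{sec:notation}--\ref{sec:related} contain the notation, the
main theorem and earlier work. Section~\ref{sec:overview} reduces the
theorem to three propositions, and Section~\ref{sec:discussion} describes
what remains open. The propositions are proved in
Sections~\ref{sec:local}--\ref{sec:functional}. The appendices collect two
elementary estimates.

\section{Notation}\label{sec:notation}

The letters $C,c$ denote positive universal constants that may change from
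line to line. We write $|x|$ for the Euclidean norm, and $\|A\|$ and
$\|A\|_F$ for the operator and Frobenius norms. A \emph{standard Gaussian}
matrix has independent centered entries with $\E|G_{ij}|^2=1$. Gaussians are
circular complex, except in Section~\ref{sec:functional}. We put
$N^{(t)}=N(N+1)\cdots(N+t-1)$.

For a partition $\lambda\vdash t$, let $\hgt(\lambda)$ be its number of rows
and $f_\lambda$ the dimension of the Specht module $[\lambda]$. Let
$(\pi_\lambda,V_{\lambda,R})$ be the corresponding polynomial representation
of $U(R)$, with character $s_\lambda$ and dimension $D_{\lambda,R}$. Set
\[
 \Lambda(\lambda)=\lambda_1+\hgt(\lambda),\qquad
 (R)_\lambda=\prod_{(i,j)\in\lambda}(R+j-i),\qquad\text{so that}\quad
 D_{\lambda,R}=\frac{f_\lambda\,(R)_\lambda}{t!}.
\]
Let $\Pi_\lambda$ be the projector onto the block
$V_{\lambda,d}\otimes[\lambda]$ of $(\C^d)^{\otimes t}$. We call $\lambda$ the
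\emph{label} of this block. On $\rho^{\otimes t}$, label $\lambda$ has
probability $f_\lambda s_\lambda(\rho)$. If $G$ is a standard Gaussian
$d\times R$ matrix, then Wick's theorem and the content formula give
\begin{equation}\label{eq:mean}
 \E(GG^\dagger)^{\otimes t}
 =\sum_{\sigma\in S_t}R^{\mathrm{cyc}(\sigma)}\sigma
 =\sum_{\lambda\vdash t}(R)_\lambda\Pi_\lambda .
\end{equation}
See~\cite{Ful} for background on Young tableaux, and~\cite{Ver,AT} for the
standard Gaussian inequalities used below.

\section{Setup and main results}\label{sec:main}

As in~\cite{Sve}, let $\Obs_d(F)$ be the set of Hermitian $d\times d$
matrices $O$ with $\|O\|\le1$ and $\|O-(\Tr O/d)I\|_F^2\le F$.

\begin{definition}[$k$-copy classical shadows]
A $k$-copy protocol measures at most $T$ copies of $\rho$ in rounds. In each
round it applies a POVM to $t\le k$ fresh copies and keeps only the classical
outcome. Both $t$ and the POVM may depend on earlier outcomes. After the last
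round it is given $O_1,\dots,O_M\in\Obs_d(F)$ and outputs $M$ numbers. It is
\emph{successful} if, for each $\rho$ of rank at most $r$ and each list, all
outputs are within $\eps$ of the values $\Tr(O_i\rho)$ with probability at
least $1-\delta$.
\end{definition}

Throughout, $d\ge2$, $1\le r\le d$, $1\le F\le d$, $M,k\ge1$,
$0<\delta\le1/3$, and $\eps$ is at most a small universal constant. We set
$\ell=\max\{\log(2M),\log(1/\delta)\}$. We use the following result as a
black box.

\begin{theorem}[{Svetlichnyy~\cite[Theorem 3.2]{Sve}}]\label{thm:sve}
If $\log(2M)\le c\,d\min\{r,F\}$, then every successful protocol has
$T\ge c\,\Tc$, whatever the value of $k$.
\end{theorem}

\begin{theorem}[Main theorem]\label{thm:main}
Let $\Tc,\kappa,T_*$ be as in \eqref{eq:Tcoh} and \eqref{eq:Tstar}.
\begin{enumerate}[label=(\roman*)]
\item If $d\ge(T_*\min\{k,T_*\})^3$, then every successful $k$-copy protocol
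has $T\ge c\,T_*$.
\item If $\ell\le c\,d\min\{r,F\}$, then every successful $k$-copy protocol has
\[
 T\ge c\left(\Tc+\kappa\,\frac{\min\{r,F\}\,\ell}{\eps^2}\right).
\]
The right side has the order of $T_*$ when $r\ge F$ or $\ell\ge rF$.
\item In every dimension there is a successful nonadaptive $k$-copy protocol
with $T\le C\,T_*$.
\end{enumerate}
\end{theorem}

The hypothesis of (i) holds for all large systems whenever $T_*$ is
polynomial in the number of qubits.

\begin{corollary}
Under the hypothesis of (i), the optimal number of copies is
\[
 \Theta\!\left(\frac{\ell}{\eps^2}+\frac{\sqrt{F\ell}}{\eps}
   +\frac{F}{k\eps^2}\right)\ \text{ for }r=1,
 \qquad
 \Theta\!\left(\frac{\min\{F\ell,\;Fr^2+r\ell\}}{\eps^2}\right)\ \text{ for }k=1.
\]
Without a rank promise, and in every dimension with $\ell\le c\,dF$, it is
\[
 \Theta\!\left(\frac{\ell}{\eps^2}+\frac{(F\ell)^{2/3}}{\eps^{4/3}}
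   +\frac{F\ell}{\sqrt k\,\eps^2}\right).
\]
\end{corollary}

\paragraph{Comparison with earlier bounds.}
Table~\ref{tab:compare} lists the dimension-free bounds. The earlier upper
bound for general $k$ comes from applying median of means to the
second-moment formula of~\cite{PSW,PSTW}. As a by-product, part (iii) with
unrestricted $k$ gives the upper bound $O(\Tc)$ conjectured in~\cite{Sve}.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{@{}llll@{}}
\toprule
Regime & Lower bound of~\cite{Sve} & Earlier upper bound & Optimal order\\
\midrule
$r=k=1$ & $\sqrt{F\ell}/\eps+\ell/\eps^2$ & $F\ell/\eps^2$ \cite{HKP}
  & $(F+\ell)/\eps^2$\\
$k=1$ & $\Tc$ & $F\ell/\eps^2$ \cite{HKP}
  & $\min\{F\ell,Fr^2+r\ell\}/\eps^2$\\
all $r,k$ & $\Tc$ & $(1+\kappa F)\ell/\eps^2+k\ell$ \cite{PSW,PSTW} & $T_*$\\
\bottomrule
\end{tabular}
\caption{Sample complexity in large dimension, up to constants.}
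\label{tab:compare}
\end{table}

\section{Related work}\label{sec:related}

\paragraph{Classical shadows.}
Lower bounds for single-copy measurements that are nonadaptive, or drawn
from a restricted family, appear in~\cite{HKP,LN}. Their hard states have
high rank. Grier, Pashayan and Schaeffer~\cite{GPS} studied pure states, and
Chen, Gong and Zhou~\cite{CGZ} studied few-copy measurements at high
precision. The closest work is~\cite{Sve}. Besides Theorem~\ref{thm:sve}, we
take from it the planted query, the decoy queries, and the use of the
Littlewood--Richardson rule to bound posterior moments.

\paragraph{Tomography with limited coherence.}
The analogous tradeoff for full tomography was studied by Chen, Li and
Liu~\cite{CLL}. It was settled by Keskin, Luo, Majid and
Radzihovsky~\cite{KLMR}, and for every rank by Nayak and Zhou~\cite{NZ}.
Part (ii) of our theorem is a short deduction from the Fisher information
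bound of~\cite{NZ} and the log-Sobolev step used in~\cite{KLMR}. That
argument does not see the dependence on $F$ when $F>r$.

Our measurement is a Gaussian form of the random-purification measurement
of~\cite{PSTW}, to which we add a truncation. Choosing the purification rank
from the label is due to~\cite{PSTW}, and an analysis through the moment
generating function appears in~\cite{KW}. A Gaussian joint measurement, and
its Gaussian law outside the support of the state, are used in~\cite{NZ}.

\paragraph{Gaussian methods.}
The product inequality \eqref{eq:product} is classical~\cite{AdR}, and an
inequality of this type was used against adaptive learners in~\cite{CCHL}.
A size-biased Wishart prior appears in~\cite{LJ}. Our quadratic form is
modeled on the Bethe Hessian~\cite{SKZ} and on related spectral methods for
inhomogeneous noise~\cite{PKK,ZM}. We need a nonasymptotic analysis, for
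arbitrary rank and weights, that tolerates adversarial perturbations. One
half of it uses the conditioning technique of Bolthausen~\cite{Bol}.

\section{Proof strategy and main reductions}\label{sec:overview}

In the lower bounds we include the protocol's randomness in its outcomes,
and we add trivial rounds so that it uses exactly $T$ copies. We write sums
over outcomes. For general POVMs these are integrals, with effects replaced
by their densities with respect to the trace measure.

\subsection{The planted-query game}

\begin{definition}
A \emph{hard instance} consists of a random pair $(\rho,H)$ in which $\rho$
has rank at most $r$, a map $H\mapsto O_H\in\Obs_d(F)$, and a reference law
$\gamma$. For a decoy $H'\sim\gamma$ independent of $\rho$, we require
\begin{equation}\label{eq:hard}
 \Pr[\Tr(O_H\rho)\ge4\eps]\ge0.9,\qquad
 \Pr[\Tr(O_{H'}\rho)>\eps]\le e^{-\ell}/100 .
\end{equation}
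The player measures copies of $\rho$, obtains a transcript $z$, and is then
shown either $H$ or $H'$. Let $\mathsf P$ be the law of $(z,H)$ and
$\mathsf Q$ the law of $(z,H')$.
\end{definition}

\begin{lemma}\label{lem:test}
A successful protocol yields a randomized test that accepts with probability
at least $0.55$ under $\mathsf P$ and at most $2e^{-\ell}$ under $\mathsf Q$.
\end{lemma}

\begin{proof}
If $\ell=\log(1/\delta)$, submit $M$ copies of the revealed observable, and
accept if the first estimate exceeds $2.5\eps$. The acceptance probabilities
are at least $0.9-\delta$ and at most $\delta+e^{-\ell}/100$.

If $\ell=\log(2M)$, place the revealed observable at a uniformly random
position among $M-1$ fresh decoys. Accept if its estimate is the unique
largest one. Under $\mathsf P$ this has probability at least
$0.9-\delta-Me^{-\ell}/100>0.55$. Under $\mathsf Q$ the position is
independent of the transcript and the list, so the probability is at most
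$1/M=2e^{-\ell}$.
\end{proof}

\subsection{Two lower bounds for the game}

The first instance slightly rotates a known support.

\begin{proposition}\label{prop:local}
If $10\le\ell\le c\,d\min\{r,F\}$, then every successful $k$-copy protocol has
$T\ge c\min\{r,F\}\,\ell/(\sqrt k\,\eps^2)$.
\end{proposition}

The second uses a random state of rank $r$ in the whole space. The query is
a projector of rank $\lfloor F\rfloor$ that captures weight of order $\eps$.

\begin{proposition}\label{prop:global}
Let $r\le F$, $\ell\ge10$ and $d\ge C(F+\ell)/\eps$. Every successful $k$-copy
protocol with $256\,(T\min\{k,T\})^3\le d$ has
$T\ge c\,\kappa F\min\{\ell,r^2\}/\eps^2$.
\end{proposition}

\subsection{The protocol}

\begin{proposition}\label{prop:upper}
Let $k$ divide $T$ and let $\ell\ge1$. There is a nonadaptive $k$-copy
measurement of $T$ copies with the following property. For each $\rho$ of
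rank at most $r$, and each $0\preceq O\preceq I$ with $\Tr O^2\le F$, one can
estimate $\Tr(O\rho)$ from the outcome, with probability $1-Ce^{-\ell}$, to
within
\begin{equation}\label{eq:err1}
 C\left(\sqrt{\ell/T}+\ell/T+\sqrt{\kappa F\ell/T}\right).
\end{equation}
If $\ell\ge r^2$, a second estimator achieves, with the same probability,
\begin{equation}\label{eq:err2}
 C\left(\sqrt{\ell/T}+\ell/T+\sqrt{rF\ell}/T
   +\sqrt{\kappa(Fr^2+r\ell)/T}\right).
\end{equation}
\end{proposition}

\subsection{Proof of Theorem~\ref{thm:main}}

In the lower bounds we may assume $\ell\ge10$. Otherwise we repeat the
protocol a constant number of times and take coordinatewise medians.

Since $\kappa\le1/\sqrt k$, part (ii) follows from Theorem~\ref{thm:sve} and
Proposition~\ref{prop:local}.

For (i), note that $T_*\ge\sqrt F/\eps$ and $T_*\ge\ell/\eps^2$. Hence
$d\ge T_*^3\ge F\ell/\eps^4$. As $\eps$ is small, both the hypothesis of (ii)
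and the condition $d\ge C(F+\ell)/\eps$ hold, also after the repetition
above. If $r\ge F$, part (ii) suffices. Let $r\le F$. If $T$ is below a small
multiple of $T_*$, then Proposition~\ref{prop:global} applies. Adding its
bound to (ii) gives $T\ge cT_*$, because
$F\min\{\ell,r^2\}+r\ell\ge\min\{F\ell,Fr^2+r\ell\}$.

For (iii), it suffices to estimate the positive and negative parts of
$(O_i-(\Tr O_i/d)I)/2$. Let $T_1=\lceil CT_*\rceil$ and $k'=\min\{k,T_1\}$,
and let $T\le2T_1$ be the least multiple of $k'$ that is at least $T_1$.
Apply Proposition~\ref{prop:upper} with block size $k'$, and with a large
constant multiple of $\ell$ in place of $\ell$. A union bound makes the total
failure probability at most $\delta$.

Use \eqref{eq:err1} if $F\ell\le Fr^2+r\ell$, and \eqref{eq:err2} otherwise.
In the second case $\ell>r^2$ and $F>r$, so the minimum in \eqref{eq:Tcoh} is
$\sqrt{rF\ell}/\eps$. If $k'=k$, every error term is a small multiple of
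$\eps$ by the definition of $T_*$. If $k'=T$, the square of the last term is
at most $C\min\{rF\ell/T^2,F\ell/T^{3/2}\}$, which is a small multiple of
$\eps^2$ by the definition of $\Tc$. \qed

\section{Discussion}\label{sec:discussion}

Some polynomial condition on $d$ is necessary in part (i). For $r=k=M=1$ at
constant confidence, $T_*$ has order $F/\eps^2$, whereas
$O(\sqrt{Fd}/\eps+1/\eps^2)$ copies suffice~\cite{GPS}. So the conclusion
fails when $F$ is large and $d\ll T_*$. We have not optimized the exponent in
our condition. The sample complexity in smaller dimensions, outside the
range where (ii) is sharp, remains open. We also make no claim about the
running time of the nonlinear estimator.

\section{AI use disclosure}

This paper, including its proofs, was written by an AI model.

\section{The support-rotation bound}\label{sec:local}

Let $R\le d/2$ and $N=d-R$. For $Y\in\C^{N\times R}$, let $\rho_Y$ be
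maximally mixed on the graph $\{(u,Yu):u\in\C^R\}$. Let $\mathcal I(Y)$ be
the Fisher information matrix of the transcript, with respect to the real and
imaginary parts of $Y$. Nayak and Zhou
\cite[Proposition 4.2 and Corollary 4.7]{NZ} prove that every adaptive
$k$-copy protocol on $T$ copies satisfies, for every $Y$,
\begin{equation}\label{eq:NZ}
 \Tr\mathcal I(Y)\le C\,dT\min\{1,\sqrt k/R\}.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:local}]
If $\min\{r,F\}<2$, Theorem~\ref{thm:sve} suffices. Otherwise put
$R=\lfloor\min\{r,F\}/2\rfloor$. The hypothesis forces $N$ to be large. Let
$H$ be a standard Gaussian $N\times R$ matrix, with law $\gamma$ and polar
isometry $V_H$. Set
\[
 Y=\frac{24\eps}{\sqrt N}H,\qquad \rho=\rho_Y,\qquad
 O_H=\begin{pmatrix}0&V_H^\dagger\\V_H&0\end{pmatrix}\in\Obs_d(F).
\]
For any $H'$ we have $\Tr(O_{H'}\rho)=\operatorname{Re}\Tr(V_{H'}^\dagger K)$,
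where $K=\frac2RY(I+Y^\dagger Y)^{-1}$.

With probability at least $0.9$, we have $\|H\|\le3\sqrt N$ and
$\|H\|_F^2\ge NR/2$. Then $\|Y\|\le1$ and
$\Tr(O_H\rho)\ge\|Y\|_F^2/(R\|Y\|)\ge4\eps$. Except with probability
$e^{-cNR}$, we have $\|K\|_F^2\le C\eps^2/R$. By Lemma~\ref{lem:haar} and
Chernoff's bound, a decoy then exceeds $\eps$ with probability at most
$e^{-cNR}$. This proves \eqref{eq:hard}.

Apply the Gaussian log-Sobolev inequality to each function
$H\mapsto\Pr[z\mid H]$ and sum over $z$. By \eqref{eq:NZ},
\[
 D_{\mathrm{KL}}(\mathsf P\|\mathsf Q)=I(H;z)
 \le\frac{C\eps^2}{N}\,\E\Tr\mathcal I(Y)\le\frac{C\eps^2T\sqrt k}{R}.
\]
By Lemma~\ref{lem:test} and data processing, the left side is at least
$0.55(\ell-\log2)-\log2\ge\ell/4$.
\end{proof}

\section{Posterior correlations within one block}\label{sec:block}

\subsection{A Wick expansion}

Let $\phi$ be a homogeneous holomorphic polynomial of degree $a$ with values
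in a Hilbert space. Write
$|\phi(\xi)|^2=\langle\xi^{\otimes a},\omega\,\xi^{\otimes a}\rangle$, where
$\omega\succeq0$ is supported on the symmetric subspace. Define
\[
 \Gamma_j(\phi)=a!\binom aj\Tr_{j+1,\dots,a}\,\omega\ \succeq0 .
\]
For a standard Gaussian vector $\xi$ and a $j$-tensor $g$,
\begin{equation}\label{eq:Gamma}
 \Tr\Gamma_j(\phi)=\binom aj\E|\phi(\xi)|^2,\qquad
 \langle g,\Gamma_j(\phi)g\rangle=\frac1{j!}\,\E\big|\nabla^j\phi(\xi)[g]\big|^2 .
\end{equation}
Let $\psi$ be another such polynomial, of degree $b$. Let $\xi,\xi'$ be
jointly Gaussian standard vectors with $\E\,\xi\xi'^\dagger=\mathsf B$. Then
\begin{equation}\label{eq:wick}
 \E|\phi(\xi)|^2|\psi(\xi')|^2=\sum_{j\ge0}
 \Tr\big[\Gamma_j(\phi)\,\mathsf B^{\otimes j}\,
 \Gamma_j(\psi)\,\mathsf B^{\dagger\otimes j}\big].
\end{equation}
Indeed, a Wick pairing matches some number $j$ of factors $\xi$ with
$\bar\xi'$, and the same number of factors $\xi'$ with $\bar\xi$. There are
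$a!\binom aj\,b!\binom bj$ such pairings, and they have equal values.

For $E\succeq0$ on $(\C^d)^{\otimes a}$ and a $d\times r$ matrix $G$, put
\[
 h_E(G)=\Tr\big[E(GG^\dagger)^{\otimes a}\big]=\|E^{1/2}G^{\otimes a}\|_F^2 .
\]
We write $\E h_E$ for its mean when $G$ is standard Gaussian. All terms in
\eqref{eq:wick} are nonnegative. Keeping the term $j=0$ and using induction
gives
\begin{equation}\label{eq:product}
 \E\prod_ih_{E_i}\ \ge\ \prod_i\E h_{E_i}.
\end{equation}

\subsection{A bound uniform over effects}

Call $(G,G')$ a \emph{$B$-correlated pair} if $G,G'$ are jointly Gaussian
standard $d\times r$ matrices with cross-covariance $I_d\otimes B$. Put
\[
 w(\lambda)=\Lambda(\lambda)^2\min\{\Lambda(\lambda),r\},\qquad
 \theta=30\,\|B\|_F^2/r^2 .
\]

\begin{lemma}\label{lem:block}
Let $\hgt(\lambda)\le r$. Let $E,E'\succeq0$ be permutation-invariant
operators on tensor powers of $\C^d$, supported on labels contained in
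$\lambda$. Then every $B$-correlated pair satisfies
\[
 \E\,h_E(G)h_{E'}(G')\le e^{\theta w(\lambda)}\,\E h_E\,\E h_{E'} .
\]
\end{lemma}

\begin{proof}
Write $\Lambda=\Lambda(\lambda)$. By linearity, we may assume that $E$ and
$E'$ have trace one and single labels $\nu\vdash a$ and $\nu'$. Define
$\gamma_\mu\succeq0$ on $V_{\mu,d}$ by
\[
 \binom aj\Tr_{j+1,\dots,a}E
 =\bigoplus_{\mu\vdash j}\gamma_\mu\otimes\frac{I_{[\mu]}}{f_\mu},
\]
and define $\gamma'_\mu$ from $E'$ in the same way. These operators do not
depend on $r$. By the branching rule, $\gamma_\mu=0$ unless
$\mu\subseteq\nu$.

For $\phi(G)=E^{1/2}G^{\otimes a}$, the operator $\omega$ is the restriction
of $E\otimes I$ to the symmetric subspace of $(\C^d\otimes\C^r)^{\otimes a}$.
It commutes with $U(r)$, and by \eqref{eq:mean} its marginal on
$(\C^d)^{\otimes a}$ is proportional to $E$. In the decomposition
$\mathrm{Sym}^j(\C^d\otimes\C^r)=\bigoplus_{\mu\vdash j}V_{\mu,d}\otimes V_{\mu,r}$,
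Schur's lemma therefore gives
$\Gamma_j(\phi)=\E h_E\cdot\bigoplus_\mu\gamma_\mu\otimes I/D_{\mu,r}$. So
\eqref{eq:wick} reads
\begin{equation}\label{eq:expand}
 \frac{\E\,h_E(G)h_{E'}(G')}{\E h_E\,\E h_{E'}}
 =\sum_\mu\frac{\Tr(\gamma_\mu\gamma'_\mu)\,s_\mu(BB^\dagger)}{D_{\mu,r}^2}.
\end{equation}

\emph{Operator norm.} Fix $\mu\subseteq\nu$ with $|\mu|=j$, and a unit
vector $v\in V_{\mu,d}$. Use \eqref{eq:expand} with $r$ replaced by
$L=\hgt(\nu)$, with $B=I$, and with second operator
$E''=vv^\dagger\otimes I_{[\mu]}/f_\mu$. The term indexed by $\mu$ is
$\langle v,\gamma_\mu v\rangle/D_{\mu,L}$. By the Littlewood--Richardson
rule, every label $\zeta$ of $E\otimes E''$ contains $\nu$ and has
$\zeta_1\le\nu_1+\mu_1\le2\nu_1$. By \eqref{eq:mean}, the left side of
\eqref{eq:expand} is thus at most
\[
 \max_\zeta\frac{(L)_\zeta}{(L)_\nu(L)_\mu}\le\frac{(2\Lambda)^j}{(L)_\mu}.
\]
Consequently, in every ambient dimension,
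\begin{equation}\label{eq:op}
 \|\gamma_\mu\|\le(2\Lambda)^jf_\mu/j!\,.
\end{equation}

\emph{Trace.} The operator $E'$ is maximally mixed on $[\nu']$, and
$\Pi_\mu\otimes I$ belongs to the group algebra of the symmetric group. Hence
$\Tr\gamma'_\mu$ depends only on $\nu'$ and $\mu$. We may evaluate it in
ambient dimension $L'=\hgt(\nu')$, where \eqref{eq:op} gives
$\Tr\gamma'_\mu\le D_{\mu,L'}(2\Lambda)^jf_\mu/j!$.

\emph{Summation.} The term $\mu\vdash j$ in \eqref{eq:expand} vanishes unless
$\mu\subseteq\nu'$, and it is at most
\[
 (2\Lambda)^{2j}\,\frac{(L')_\mu}{(r)_\mu^2}\cdot
 \frac{f_\mu s_\mu(BB^\dagger)}{j!}.
\]
We have $(L')_\mu\le\min\{\Lambda^j,(r)_\mu\}$. Also $(r)_\mu\ge(r/e)^j$,
because a column of height $h\le r$ contributes at least
$r!/(r-h)!\ge(r/e)^h$. The first factor is therefore at most
$(4e^2w(\lambda)/r^2)^j$. Finally,
$\sum_{\mu\vdash j}f_\mu s_\mu(BB^\dagger)=\|B\|_F^{2j}$ and $4e^2<30$.
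\end{proof}

\section{The adaptive second-moment bound}\label{sec:global}

Averaging an effect over permutations does not change its probability on
$\rho^{\otimes t}$. Recording the label only adds information. So we assume
that every POVM is \emph{refined}: each effect $E_z$ is permutation invariant
and has a single label $\lambda_z$. Write $h_z=h_{E_z}$ and
$w_z=w(\lambda_z)$. Outcomes with $\hgt(\lambda_z)>r$ have $h_z=0$ and are
omitted.

\subsection{Decoupling a block from the past}

In the next lemma, $\phi$ represents all earlier outcomes. The POVM may
depend on $\phi$ arbitrarily.

\begin{lemma}\label{lem:decouple}
Let $\{E_z\}$ be a refined POVM on $t$ copies, with $256T^2t^4\le d$. Let
$(G,G')$ be $B$-correlated, and put
$m_z=e^{-\theta w_z}/\big((dr)^{(t)}\,\E h_z\big)$. For every homogeneous
holomorphic polynomial $\phi(G,G')$ of degree at most $2T$,
\[
 \sum_zm_z\,\E\big[|\phi|^2h_z(G)h_z(G')\big]
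 \le\left(1+\frac{256T^2t^4}{d}\right)\E|\phi|^2 .
\]
\end{lemma}

\begin{proof}
Write $G=L_1\xi$ and $G'=L_2\xi$, where $\xi$ is a standard Gaussian vector.
Both linear maps have norm one. Let
$\psi_z(\xi)=E_z^{1/2}G^{\otimes t}\otimes E_z^{1/2}G'^{\otimes t}$, so that
$|\psi_z|^2=h_z(G)h_z(G')$. We claim that
\begin{equation}\label{eq:claim}
 \sum_zm_z\Gamma_j(\psi_z)\preceq(2t)^{2j}d^{-\lceil j/2\rceil}I
 \qquad(j\ge0).
\end{equation}
Assume this, and put $x=8Tt^2$. By \eqref{eq:wick} with $\mathsf B=I$ and by
\eqref{eq:Gamma}, the left side of the lemma is at most
$\E|\phi|^2\sum_jx^jd^{-\lceil j/2\rceil}\le(1+4x^2/d)\E|\phi|^2$, as
required.

To prove \eqref{eq:claim}, fix a unit tensor $g$. By the product rule,
$\nabla^j\psi_z[g]$ is a sum of at most $(2t)^j$ terms, indexed independently
of $z$. Fix one of them, $\psi_z^*$. It differentiates $i$ factors $G$ and
$i'=j-i$ factors $G'$. By symmetry assume $i\ge i'$.

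Take a Schmidt decomposition
$(L_1^{\otimes i}\otimes L_2^{\otimes i'})g=\sum_as_a\,e_a\otimes e'_a$,
after ordering the legs of $g$ accordingly. Then $\sum_as_a^2\le1$. We view
$e_a$ and $e'_a$ as matrices of sizes $d^i\times r^i$ and
$d^{i'}\times r^{i'}$. Up to a permutation of tensor factors,
\[
 \psi_z^*=\sum_as_a\,E_z^{1/2}\big(e_a\otimes G^{\otimes(t-i)}\big)\otimes
 E_z^{1/2}\big(e'_a\otimes G'^{\otimes(t-i')}\big).
\]
The two factors have squared norms $h_{E_{z,a}}(G)$ and $h_{E'_{z,a}}(G')$,
where
\[
 E_{z,a}=\Tr_{1,\dots,i}\big[E_z(e_ae_a^\dagger\otimes I)\big]
\]
and $E'_{z,a}$ is defined in the same way from $e'_a$. These operators are
positive and permutation invariant. By the branching rule, their labels are
contained in $\lambda_z$. The triangle inequality in $L^2$,
Lemma~\ref{lem:block} and Cauchy--Schwarz give
\[
 \E|\psi_z^*|^2\le e^{\theta w_z}
 \Big(\sum_as_a^2\,\E h_{E_{z,a}}\Big)\Big(\sum_a\E h_{E'_{z,a}}\Big).
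\]
Orthonormality gives $\sum_ae'_ae_a'^\dagger\preceq r^{i'}I$. Moreover
$(r)_\nu\le(r)_{\lambda_z}$ for $\nu\subseteq\lambda_z$. By \eqref{eq:mean},
the last bracket is at most $r^{i'}(r)_{\lambda_z}\Tr E_z=r^{i'}\E h_z$.
Completeness of the POVM gives $\sum_z\E h_{E_{z,a}}=(dr)^{(t-i)}$ for each
$a$. Hence
\[
 \sum_zm_z\E|\psi_z^*|^2\le r^{i'}\frac{(dr)^{(t-i)}}{(dr)^{(t)}}
 \le\frac{r^{i'}}{(dr)^i}\le d^{-\lceil j/2\rceil}.
\]
Summing the terms by the triangle inequality and using \eqref{eq:Gamma}
proves \eqref{eq:claim}.
\end{proof}

For a full transcript $z=(z_1,z_2,\dots)$, put $h_z=\prod_ih_{z_i}$ and
$W(z)=\sum_iw_{z_i}$.

\begin{corollary}\label{cor:tree}
If $256(T\min\{k,T\})^3\le d$, then every $B$-correlated pair satisfies
\[
 \sum_ze^{-\theta W(z)}\,
 \frac{\E\,h_z(G)h_z(G')}{(dr)^{(T)}\,\E h_z}\le e .
\]
\end{corollary}

\begin{proof}
Let $t_i$ be the block sizes along $z$, and put $\epsilon_i=256T^2t_i^4/d$.
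To each node of the protocol tree attach
$\E\prod_ie^{-\epsilon_i}m_{z_i}h_{z_i}(G)h_{z_i}(G')$, where the product runs
along the path from the root. By Lemma~\ref{lem:decouple}, the values of the
children of a node sum to at most its own value. So the leaves sum to at most
one. On every path $\sum_i\epsilon_i\le1$. Finally,
$(dr)^{(T)}\E h_z\ge\prod_i(dr)^{(t_i)}\E h_{z_i}$ by \eqref{eq:product}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:global}}

\paragraph{The instance.}
Put $D=\lfloor F\rfloor\ge r$ and $\eta=C_1\eps<1$, with $C_1$ a large
constant. Draw $G\in\C^{d\times r}$ with density $\|G\|_F^{2T}/(dr)^{(T)}$
relative to the standard Gaussian law. Its direction is uniform, and
$\|G\|_F^2$ is an independent Gamma variable of shape $dr+T\le2dr$.
Independently draw a Haar isometry $V\in\C^{D\times r}$ and a standard
Gaussian $Z\in\C^{d\times D}$. Set
\begin{equation}\label{eq:plant}
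 \rho=\frac{GG^\dagger}{\|G\|_F^2},\qquad
 H=\sqrt\eta\,GV^\dagger+Z(I-\eta VV^\dagger)^{1/2}.
\end{equation}
Let $O_H$ be the projector onto the column space of $H$, and let $\gamma$ be
the standard Gaussian law.

We check \eqref{eq:hard}. Put $K=HV=\sqrt\eta\,G+\sqrt{1-\eta}\,ZV$. Since
$\eta d$ is large, the following hold together with probability at least
$0.9$:
\[
 \|G\|_F^2\ge dr/2,\qquad \|K\|^2\le Cd,\qquad
 |\Tr K^\dagger G|\ge\tfrac12\sqrt\eta\,\|G\|_F^2 .
\]
As $O_H\succeq KK^\dagger/\|K\|^2$, on this event
\[
 \Tr(O_H\rho)\ge\frac{|\Tr K^\dagger G|^2}{r\|K\|^2\|G\|_F^2}
 \ge c\eta\ge4\eps .
\]
Given $\rho$, the decoy value $\Tr(O_{H'}\rho)$ is a convex combination of
$\mathrm{Beta}(D,d-D)$ variables. Their $j$th moments are at most
$D^{(j)}/d^j$, so $\E\exp(\frac d2\Tr(O_{H'}\rho))\le2^D$. The decoy therefore
exceeds $\eps$ with probability at most $2^De^{-d\eps/2}\le e^{-\ell}/100$.

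\paragraph{Typical labels.}
With probability at least $0.99$ we have $\|\rho\|\le C/r$. Fix such a $\rho$.
Whatever the past, the label in a round of size $t\le k$ has law
$f_\lambda s_\lambda(\rho)$. By Lemma~\ref{lem:sw}(a),
\[
 \E w(\lambda)\le\min\{\E\Lambda^3,\,r\,\E\Lambda^2\}
 \le Ct\max\{\sqrt t,\,t/r\}\le Ct/\kappa .
\]
By Markov's inequality, the event $\mathcal G=\{W(z)\le CT/\kappa\}$ has
probability at least $0.95$ for a suitable $C$.

\paragraph{The second moment.}
Given $G$, transcript $z$ has probability $h_z(G)/\|G\|_F^{2T}$. The
denominator cancels the size bias. From now on, $\E$ refers to the model
\eqref{eq:plant} with $G$ standard Gaussian. In that model $H\sim\gamma$ is
independent of $V$. Given $(H,V)$, we have
$G=\sqrt\eta\,HV+\sqrt{1-\eta}\,Z'$ with $Z'$ standard Gaussian. Thus
\[
 \mathsf P(z)=\frac{\E h_z}{(dr)^{(T)}},\qquad
 \frac{d\mathsf P}{d\mathsf Q}(z,H)=\frac{\E[h_z(G)\mid H]}{\E h_z}.
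\]
Draw $(G,V)$ and $(G',V')$ independently given $H$. Then $V$ and $V'$ are
independent Haar isometries. Given them, $(G,G')$ is $B$-correlated with
$\|B\|_F=\eta\|V^\dagger V'\|_F$. By Corollary~\ref{cor:tree},
\[
 S:=\int_{\mathcal G}\Big(\frac{d\mathsf P}{d\mathsf Q}\Big)^2d\mathsf Q
 =\sum_{z\in\mathcal G}\frac{\E\,h_z(G)h_z(G')}{(dr)^{(T)}\,\E h_z}
 \le e\,\E\exp\big(u\|V^\dagger V'\|_F^2\big),\qquad
 u=\frac{CT\eps^2}{\kappa r^2}.
\]
Suppose that $T\le c\kappa F\min\{\ell,r^2\}/\eps^2$ with $c$ small. Then
$u\le D/4$ and $4ur^2/D\le\ell/2$. Lemma~\ref{lem:haar} gives
$S\le e^{1+\ell/2}$.

Under $\mathsf P$, the test of Lemma~\ref{lem:test} accepts and $\mathcal G$
occurs with probability at least $1/2$. By Cauchy--Schwarz,
$1/4\le2e^{-\ell}S\le2e^{1-\ell/2}$. This is false for $\ell\ge10$. \qed

\section{The Gaussian sketch}\label{sec:sketch}

\subsection{The measurement}

Let $T=mk$, $R_0=\min\{r,\lceil5\sqrt k\rceil\}$ and $n=mR_0\le6\kappa T$. On
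each of the $m$ blocks, proceed as follows.
\begin{enumerate}
\item Measure the label $\lambda$ and discard the Specht register. Put
$R=R_0$ if $\ell\ge m$, and $R=\hgt(\lambda)$ if $\ell<m$.
\item Let $\nu$ consist of the first $R$ rows of $\lambda$, and put
$j=|\lambda|-|\nu|$. By Pieri's rule there is an equivariant isometry
$\iota:V_{\lambda,d}\to V_{\nu,d}\otimes(\C^d)^{\otimes j}$.
\item Measure the POVM with outcome $G_i\in\C^{d\times R}$ whose density,
relative to the standard Gaussian law, is
$\iota^\dagger\big(\pi_\nu(G_iG_i^\dagger)\otimes I\big)\iota/(R)_\nu$.
It is normalized by \eqref{eq:mean}.
\end{enumerate}
Let $\Omega$ be the event that the outcomes have at most $n$ columns in
total. On $\Omega$, concatenate them and append independent standard Gaussian
columns to obtain $G\in\C^{d\times n}$. Off $\Omega$, let $G$ be a fresh
standard Gaussian matrix. Put $\Sigma=nI+T\rho$.

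\begin{lemma}\label{lem:sketch}
\begin{enumerate}[label=(\alph*)]
\item $\Pr[\Omega]\ge1-e^{-\ell}$.
\item For Hermitian $A$ with $\|A\|\le1/2$,
\[
 \E\big[\1_\Omega\,e^{\Tr A(GG^\dagger-\Sigma)}\big]
 \le e^{\ell+2\Tr A^2\Sigma}.
\]
\item If $P$ is a projector with $P\rho=\rho$, then $(I-P)G$ is standard
Gaussian on the range of $I-P$ and is independent of $PG$.
\end{enumerate}
These statements remain true if $n$ is increased by appending further
Gaussian columns.
\end{lemma}

\begin{proof}
(a) The event $\Omega$ is certain unless $\ell<m$ and $R_0\ge5\sqrt k$. In
that case Lemma~\ref{lem:sw}(b) bounds its complement by
$(4^{-R_0}e^{4\sqrt k})^m\le e^{-m}$.

(b) Let $S=(I-A)^{-1}$, so that $I\preceq\frac32S$. For one block, a change
of Gaussian covariance and \eqref{eq:mean} give
\begin{align*}
 \E\big[\1_{\{\text{label }\lambda\}}e^{\Tr AG_iG_i^\dagger}\big]
 &=(\det S)^Rf_\lambda
   \Tr\big[\pi_\lambda(\rho)\,\iota^\dagger(\pi_\nu(S)\otimes I)\iota\big]\\
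 &\le(\det S)^R(3/2)^jf_\lambda s_\lambda(\rho S).
\end{align*}
Each appended column contributes $\det S$, so on $\Omega$ the determinants
multiply to $(\det S)^n$. Apply Lemma~\ref{lem:sw}(c) to the state
proportional to $S^{1/2}\rho S^{1/2}$, which has rank at most $r$. It gives
$\sum_\lambda(3/2)^jf_\lambda s_\lambda(\rho S)\le2(\Tr\rho S)^k$. The factor
$2$ is not needed when $j$ is always zero, in particular when $\ell<m$. Hence
\[
 \E\big[\1_\Omega\,e^{\Tr AGG^\dagger}\big]
 \le2^\ell(\det S)^n(\Tr\rho S)^T .
\]
Now use $\log\det S\le\Tr(A+A^2)$ and $\log\Tr\rho S\le\Tr\rho(A+2A^2)$.

(c) We have $\pi_\lambda(\rho)=\pi_\lambda(P)\pi_\lambda(\rho)\pi_\lambda(P)$,
and $\iota$ is equivariant. So, given the labels, the density of $G$ relative
to the Gaussian law depends only on $PG$.
\end{proof}

\subsection{Coupling to a low-rank matrix in Gaussian noise}

\begin{lemma}\label{lem:couple}
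Let $\ell\ge r^2$ and $n\ge r$. Fix $\Theta\in\C^{d\times n}$ with
$\Theta\Theta^\dagger=T\rho$. On an extended probability space there are a
random unitary $U$ and a standard Gaussian $Z$ such that
$\|GU-\Theta-Z\|_F\le C\sqrt\ell$ with probability $1-Ce^{-\ell}$.
\end{lemma}

\begin{proof}
Let $P$ be a projector of rank $r$ with $P\rho=\rho$. Put $X=PG$, and restrict
$\Sigma$ to the range of $P$. The Hermitian matrices $A$ on this range with
$\|A\|\le1/2$ and $\Tr A^2\Sigma\le\ell$ form a symmetric convex body
$\mathcal K$ of dimension $r^2$. In its own norm it has a $1/2$-net of size
$5^{r^2}\le e^{2\ell}$. By Lemma~\ref{lem:sketch}, with probability at least
$1-2e^{-\ell}$,
\begin{equation}\label{eq:net}
 \sup_{A\in\mathcal K}\Tr A(XX^\dagger-\Sigma)\le12\ell .
\end{equation}

Fix $X_0$ with $n$ columns and $X_0X_0^\dagger=\Sigma$. Then
$\min_U\|XU-X_0\|_F$ is the Bures distance between $XX^\dagger$ and $\Sigma$.
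By the Fuchs--Caves theorem~\cite{FC}, its square equals
$\sum_i(\sqrt{s_i}-\sqrt{\sigma_i})^2$, where $s_i$ and $\sigma_i$ are the
diagonal entries of the two matrices in a suitable orthonormal basis. This
is at most $\chi=\sum_i(s_i-\sigma_i)^2/(s_i+\sigma_i)$. The matrix
\[
 A=\tfrac12\min\{1,\sqrt{\ell/\chi}\}\,
 \diag\Big(\frac{s_i-\sigma_i}{s_i+\sigma_i}\Big)
\]
lies in $\mathcal K$, so \eqref{eq:net} gives $\chi\le576\ell$.

Let $X'=\Theta+PZ'$, with $Z'$ an independent standard Gaussian. On the range
of $P$, with $S=(I-A)^{-1}$, we have
$\E e^{\Tr AX'X'^\dagger}=(\det S)^ne^{T\Tr\rho(S-I)}$. So $X'$ obeys the
bound of Lemma~\ref{lem:sketch}(b), and the same argument applies to it.
Hence there is a unitary $U=U(X,X')$ with $\|XU-X'\|_F\le C\sqrt\ell$, except
with probability $Ce^{-\ell}$. By Lemma~\ref{lem:sketch}(c), the matrix
$Z=PZ'+(I-P)GU$ is standard Gaussian. Finally, $GU-\Theta-Z=XU-X'$.
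\end{proof}

The remaining task is classical. The next theorem, proved in
Section~\ref{sec:functional}, concerns real matrices.

\begin{theorem}\label{thm:functional}
Let $0\prec O\preceq I$ be a real $D\times D$ matrix with $\Tr O^2\le F$. Let
$n,r\ge1$ and $\ell\ge r^2$, and put
\[
 F_1=F+\ell/r,\qquad n_1=n+\ell/r,\qquad \Delta=\sqrt{F_1n_1}.
\]
There is a function $\widehat f$ on $\R^{D\times n}$, invariant under right
multiplication by orthogonal matrices, with the following property. Let
$\Theta$ have rank at most $r$, put $f=\Tr\Theta^\tp O\Theta$, and let $Z$ be
standard Gaussian. With probability at least $1-e^{-\ell}$, all $\Xi$ with
$\|\Xi\|_F\le\sqrt\ell$ satisfy
\[
 |\widehat f(\Theta+Z+\Xi)-f|\le C\big(\sqrt{\ell f}+r\Delta\big).
\]
\end{theorem}

\subsection{Proof of Proposition~\ref{prop:upper}}

The first estimator is $\Tr O(GG^\dagger-nI)/T$. Apply
Lemma~\ref{lem:sketch} with $A=\pm sO$, where $0<s\le1/2$. With probability
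at least $1-3e^{-\ell}$,
\[
 |\Tr O(GG^\dagger-\Sigma)|\le2\ell/s+2s(nF+T).
\]
Optimizing $s$ gives \eqref{eq:err1}.

Now let $\ell\ge r^2$. Append $r$ Gaussian columns, so that
$r\le n\le6\kappa T+\ell/r$. Work in an eigenbasis of $O$, and delete the rows
of $G$ belonging to its kernel. Form the real matrix
$\sqrt2\,[\operatorname{Re}G,\operatorname{Im}G]$. By Lemma~\ref{lem:couple},
up to a right rotation and a perturbation of Frobenius norm $C\sqrt\ell$, it
is a standard Gaussian matrix plus a fixed matrix of rank at most $2r$. For
that fixed matrix, $f=2T\Tr(O\rho)\le2T$.

Apply Theorem~\ref{thm:functional} with parameters $2n$, $2r$ and $C\ell$,
and output $\widehat f/(2T)$. The error is at most
$C\big(\sqrt{\ell T}+\sqrt{(rF+\ell)(r\kappa T+\ell)}\big)/T$. Expanding the
product gives \eqref{eq:err2}. \qed

\section{Estimating a quadratic functional of a low-rank matrix}
\label{sec:functional}

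For $G\in\R^{D\times n}$ and $\mu>0$, define a quadratic form on
$\R^D\oplus\R^n$ by
\[
 Q_{G,\mu}(x,u)=x^\tp O^{-1}x+\frac n\mu|x|^2+(\mu+\Tr O)|u|^2-2x^\tp Gu .
\]
Its index $\ind Q_{G,\mu}$ is its number of negative eigenvalues. Without the
terms $n/\mu$ and $\Tr O$, the index would count the eigenvalues of
$G^\tp OG$ above $\mu$. Those two terms are chosen to cancel the effect of
the noise. Put
\[
 \widehat\mu_b(G)=\sup\big(\{0\}\cup\{\mu:\ind Q_{G,\mu}\ge b\}\big),\qquad
 \Phi(G)=\sum_{b=1}^r\widehat\mu_b(G).
\]
We will repeatedly use $r\le\ell/r\le\min\{F_1,n_1\}\le\Delta$.

\begin{lemma}\label{lem:up}
With probability at least $3/4$, all $\Xi$ with $\|\Xi\|_F\le6\sqrt\ell$
satisfy $\Phi(\Theta+Z+\Xi)\le f+C(\sqrt{\ell f}+r\Delta)$.
\end{lemma}

\begin{lemma}\label{lem:down}
With probability at least $3/4$, we have
$\Phi(\Theta+Z)\ge f-C(\sqrt{\ell f}+r\Delta)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:functional}]
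Define $\widehat f(G)=\sup_{\|\Xi\|_F\le3\sqrt\ell}\Phi(G+\Xi)$. This function
is lower semicontinuous and has the required invariance. The matrices $Z_0$
that satisfy the conclusions of both lemmas have Gaussian measure at least
$1/2$. By Gaussian isoperimetry, with probability at least $1-e^{-\ell}$ the
matrix $Z$ is within $2\sqrt\ell$ of such a $Z_0$. The observed matrix is then
within $3\sqrt\ell$ of $\Theta+Z_0$. Lemma~\ref{lem:down} bounds $\widehat f$
from below, and Lemma~\ref{lem:up} bounds it from above.
\end{proof}

\subsection{A robust upper bound on the index}

\begin{proof}[Proof of Lemma~\ref{lem:up}]
\emph{Coordinates.} Take a reduced singular value decomposition
$O^{1/2}\Theta=YSW^\tp$, so that $\|S\|_F^2=f$. Write
\[
 x=O^{1/2}Ya+x',\quad a=Y^\tp O^{-1/2}x,\qquad u=Wy+u',\quad y=W^\tp u .
\]
Then $x^\tp O^{-1}x=|a|^2+x'^\tp O^{-1}x'$, $x^\tp\Theta u=a^\tp Sy$, and
$|x|\le|a|+|x'|$. Set $\alpha=\frac12\min\{1,\sqrt{n_1/F_1}\}$ and
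$\beta=\frac12\min\{1,\sqrt{F_1/n_1}\}$. These satisfy
\begin{equation}\label{eq:ab}
 \alpha F_1=\beta\Delta,\qquad \beta n_1=\alpha\Delta,\qquad
 4\alpha\beta\Delta\ge\ell/r\ge r,\qquad 2\beta\Delta\ge\sqrt F .
\end{equation}

\emph{Gaussian comparison.} Let $\widetilde O=(O^{-1}-\alpha I)^{-1}$, so
that $\widetilde O\preceq O+2\alpha O^2\preceq2O$. Put
\[
 \tau=\Tr O+10\beta\Delta,\qquad
 \psi(x)=\big(\tau\,x'^\tp\widetilde O^{-1}x'\big)^{1/2}.
\]
Let $g\in\R^D$ and $h\in\R^n$ be independent standard Gaussians. Let
$g_\perp$ be the component of $g$ orthogonal to the range of $O^{1/2}Y$. The
variable $g_\perp^\tp\widetilde Og_\perp$ has mean at most $\Tr O+2\alpha F$
and variance at most $8F$. By \eqref{eq:ab} and Chebyshev's inequality, it is
at most $\tau$ with probability at least $1/2$.

By isoperimetry, $g$ is thus within expected distance $C\sqrt r$ of the set
of vectors $g_0$ that are orthogonal to that range and satisfy
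$g_0^\tp\widetilde Og_0\le\tau$. For each such vector,
$g_0^\tp x=g_0^\tp x'\le\psi(x)$. Also
$h^\tp u\le|W^\tp h|\,|y|+|h|\,|u'|$. Therefore
\[
 \E\sup_{|x|=1}\big(g^\tp x-\psi(x)\big)\le C\sqrt r,\qquad
 \E\sup_{|u|=1}\big(h^\tp u-\sqrt n\,|u'|\big)\le C\sqrt r .
\]
On pairs of unit vectors, the increments of $x^\tp Zu$ have variance at most
that of the increments of $g^\tp x+h^\tp u$. Apply the Sudakov--Fernique
inequality for processes with equal means~\cite[Theorem 2.2.3]{AT}, then
Gaussian concentration, and then homogeneity. With probability at least
$3/4$, for all $x,u$,
\begin{equation}\label{eq:chevet}
 x^\tp Zu\le|u|\psi(x)+\sqrt n\,|x||u'|+C\sqrt r\,|x||u| .
\end{equation}
The rest of the proof is deterministic.

\emph{Completing squares.} For every $\mu>0$, by \eqref{eq:ab},
\begin{align*}
 2|u|\psi(x)&\le\tau|u|^2+x'^\tp O^{-1}x'-\alpha|x'|^2,\\
 2\sqrt n\,|x||u'|&\le(1-\beta)\mu|u'|^2+\frac{n+2\alpha\Delta}{\mu}|x|^2 .
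\end{align*}
So, for $G=\Theta+Z+\Xi$,
\begin{align*}
 Q_{G,\mu}\ge{}&|a|^2+\mu|y|^2+\alpha|x'|^2+\beta\mu|u'|^2
   -2(a^\tp Sy+x^\tp\Xi u)\\
 &-10\beta\Delta|u|^2-\frac{2\alpha\Delta}\mu|x|^2-C\sqrt r\,|x||u| .
\end{align*}
Since $|x||u|\le|a||y|+|a||u'|+|x'||u|$ and $r\le4\alpha\beta\Delta$,
\[
 C\sqrt r\,|x||u|\le C\sqrt r\,|a||y|+\frac\alpha2|x'|^2
 +\frac{\beta\mu}2|u'|^2+C'\beta\Delta|u|^2+\frac{C'\Delta}\mu|a|^2 .
\]
Use the coordinates $p=(a,\sqrt{\alpha/2}\,x')$ and
$q=(y,\sqrt{\beta/2}\,u')$. Define $L$ by $p^\tp Lq=a^\tp Sy+x^\tp\Xi u$. We
obtain
\begin{equation}\label{eq:pencil}
 Q_{G,\mu}\ge\Big(1-\frac{C\Delta}\mu\Big)\big(|p|^2+\mu|q|^2\big)
 -2p^\tp Lq-C\sqrt r\,|p||q| .
\end{equation}
The matrix $L$ does not depend on $\mu$. Its $(a,y)$ block has Frobenius norm
at most $\sqrt f+\|\Xi\|_F$. Each of its other three blocks has Frobenius
norm at most $2\|\Xi\|_F/\sqrt{\alpha\beta}$. By \eqref{eq:ab},
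\[
 \|L\|_F^2\le f+C(\sqrt{\ell f}+r\Delta).
\]

\emph{Counting.} Let $\sigma_b$ be the $b$th singular value of $L$. On a
subspace of codimension at most $b-1$, we have $p^\tp Lq\le\sigma_b|p||q|$.
Also $|p|^2+\mu|q|^2\ge2\sqrt\mu\,|p||q|$. By \eqref{eq:pencil}, if
$\ind Q_{G,\mu}\ge b$ and $\mu>C\Delta$, then
$\sqrt\mu-C\Delta/\sqrt\mu\le\sigma_b+C\sqrt r$. Hence
$\widehat\mu_b\le(\sigma_b+C\sqrt r)^2+C\Delta$. Summing over $b\le r$ gives
$\Phi(G)\le(\|L\|_F+Cr)^2+Cr\Delta$. The lemma follows from
$r^2\le\ell\le r\Delta$.
\end{proof}

\subsection{Constructing negative directions}

We use a standard consequence of the Hanson--Wright inequality and a net
argument. If $0\preceq K\preceq I$, and $N$ is standard Gaussian with at most
$r$ columns, then
\begin{equation}\label{eq:HW}
 \big(\E\|N^\tp KN-(\Tr K)I\|^4\big)^{1/4}\le C\big(\sqrt{r\Tr K^2}+r\big).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:down}]
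Put $G=\Theta+Z$, and let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of
$\Theta^\tp O\Theta$, padded by zeros. It suffices to prove
\begin{equation}\label{eq:goal}
 \E\big(\mu_b-\widehat\mu_b(G)\big)_+\le C\Delta_b,\qquad
 \Delta_b:=\sqrt{r\mu_b}+\Delta .
\end{equation}
Indeed, $\sum_{b\le r}\Delta_b\le\sqrt{\ell f}+r\Delta$, and Markov's
inequality then gives the lemma. We may assume $\mu_b\ge C_0\Delta$ for a
large constant $C_0$. Fix $\mu\in[\mu_b/2,\mu_b)$.

\emph{The iteration.} Let $U_0\in\R^{n\times b}$ contain the top $b$
orthonormal eigenvectors, and put $X_0=OGU_0$. For $j\ge1$ define
\[
 U_j=\mu^{-1}P_jZ^\tp X_{j-1},\qquad X_j=O_jZU_j ,
\]
where $P_j$ and $O_j$ are as follows.
\begin{itemize}
\item $P_j$ projects onto the vectors orthogonal to the rows of $\Theta$, to
the columns of $U_i$ for $i<j$, and to the columns of $Z^\tp X_i$ for
$i<j-1$.
\item $\mathcal X_j$ is the space of vectors orthogonal to the columns of
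$\Theta$, and to those of $X_i$, $O^{-1}X_i$ and $ZU_i$ for $i<j$. We set
$O_j=O^{1/2}\Pi O^{1/2}$, where $\Pi$ projects onto $O^{-1/2}\mathcal X_j$.
\end{itemize}
Thus $O_j$ has range $\mathcal X_j$, and
\[
 O_jO^{-1}O_j=O_j,\quad 0\preceq O_j\preceq O,\quad
 \Tr O_j\ge\Tr O-4jr,\quad \Tr P_j\ge n-2jr .
\]
The $U_j$ have mutually orthogonal ranges, so the iteration reaches zero
after finitely many steps.

For $y\in\R^b$ put $x_j=X_jy$ and $u_j=U_jy$. We evaluate $Q=Q_{G,\mu}$ at
$(\sum_jx_j,\sum_ju_j)$, which is an injective linear function of $y$. By the
orthogonality conditions, the only cross terms that survive are
\[
 x_j^\tp Gu_j=x_j^\tp O^{-1}x_j,\qquad x_{j-1}^\tp Gu_j=\mu|u_j|^2 .
\]
Therefore
\begin{equation}\label{eq:telescope}
\begin{aligned}
 Q={}&(\mu+\Tr O)|y|^2-|O^{1/2}Gu_0|^2\\
 &+\sum_{j\ge1}\frac{n|x_{j-1}|^2-|P_jZ^\tp x_{j-1}|^2}{\mu}
  +\sum_{j\ge1}\Big((\Tr O)|u_j|^2-|O_j^{1/2}Zu_j|^2\Big).
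\end{aligned}
\end{equation}

\emph{The two sums.} Reveal $ZU_0,\ Z^\tp X_0,\ ZU_1,\ Z^\tp X_1,\dots$ in this
order. Given the past, the compression of $Z$ to the orthogonal complements
of the directions already queried is standard Gaussian. The matrices
$P_jZ^\tp X_{j-1}$ and $O_j^{1/2}ZU_j$ involve only this compression. So
\eqref{eq:HW} applies conditionally, with $K=P_j$, $O_j$ and $O_j^2$.
Uniformly in $y$, we get the following four bounds.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{@{}lll@{}}
Quantity & At most & Conditional $L^4$ norm of the coefficient\\
\midrule
$|u_j|^2$ & $a_j|x_{j-1}|^2$ & $\le Cn_1/\mu^2$\\
$|x_j|^2$ & $a'_j|u_j|^2$ & $\le CF_1$\\
$j$th term of the first sum & $e_j|x_{j-1}|^2$ & $\le Cj\sqrt{rn_1}/\mu$\\
$j$th term of the second sum & $e'_j|u_j|^2$ & $\le Cj\sqrt{rF_1}$
\end{tabular}
\end{center}
Multiplying these conditional bounds shows that the two sums total at most
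$Y|x_0|^2$, where $Y\ge0$ does not depend on $y$ and
\[
 \|Y\|_{L^4}\le C\sum_{j\ge1}j\Big(\frac{C\Delta^2}{\mu^2}\Big)^{j-1}
 \Big(\frac{\sqrt{rn_1}}\mu+\frac{n_1\sqrt{rF_1}}{\mu^2}\Big)
 \le\frac{C\sqrt{rn_1}}{\mu}.
\]
Here we used that $C_0$ is large.

\emph{The leading term.} Let $s=|O^{1/2}\Theta u_0|^2\ge\mu_b|y|^2$, and note
that $|O\Theta u_0|^2\le s$. The vectors $O\Theta u_0$ lie in a fixed space of
dimension at most $r$. Expanding $Gu_0=\Theta u_0+Zu_0$ and using
\eqref{eq:HW} gives
\[
 |O^{1/2}Gu_0|^2\ge s-Y_1\sqrt s\,|y|+(\Tr O-Y_2)|y|^2,\qquad
 |x_0|^2\le2s+Y_3|y|^2 .
\]
The variables $Y_1,Y_2,Y_3\ge0$ do not depend on $y$. Their $L^4$ norms are at
most $C\sqrt r$, $C\sqrt{rF_1}$ and $CF_1$. Substituting in
\eqref{eq:telescope}, for $y\ne0$,
\[
 \frac{\mu_b}{s}\,Q\le\mu-\mu_b+\widetilde Y,\qquad
 \widetilde Y=Y_1\sqrt{\mu_b}+Y_2+Y(2\mu_b+Y_3).
\]
Since $\mu\ge\mu_b/2\ge\Delta$, we have
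$\|\widetilde Y\|_{L^2}\le C\Delta_b$.

If $\widetilde Y<\mu_b-\mu$, then $Q$ is negative definite on a space of
dimension $b$, so $\widehat\mu_b\ge\mu$. Hence
$\Pr[\mu_b-\widehat\mu_b>t]\le C\Delta_b^2/t^2$ for $0<t\le\mu_b/2$. By
monotonicity, the same bound with a larger constant holds for $t\le\mu_b$.
The probability is zero for larger $t$. Integration gives \eqref{eq:goal}.
\end{proof}

\appendix
\section{Tail bounds for Schur labels}

\begin{lemma}\label{lem:sw}
Let $\lambda\vdash t$ have law $f_\lambda s_\lambda(\rho)$, where $\rho$ is any
state.
\begin{enumerate}[label=(\alph*)]
\item $\E\Lambda(\lambda)^3\le C(\sqrt t+t\|\rho\|)^3$.
\item $\E\,4^{\hgt(\lambda)}\le e^{4\sqrt t}$.
\item If $R\ge5\sqrt t$, and $j$ is the number of boxes below row $R$, then
$\E\,4^j\le2$.
\end{enumerate}
\end{lemma}

\begin{proof}
The label is distributed as the RSK shape of a word of $t$ independent
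letters drawn from the spectrum of $\rho$; see~\cite{OW}. By Greene's theorem,
$\lambda_1$ is the length of the longest weakly increasing subsequence. The
first $v$ columns have the same total size as the largest union of $v$
disjoint strictly decreasing subsequences.

A given set of $h$ positions is strictly decreasing with probability at most
$1/h!$. Hence $\E\,4^{\hgt(\lambda)}\le\sum_h(4t)^h/h!^2\le e^{4\sqrt t}$,
which is (b).

If $\lambda_{R+1}=v$, the first $v$ columns contain $vR+j$ boxes. Letters at
disjoint sets of positions are independent. Summing over $v$-tuples of
disjoint sets gives
$\E\,4^j\le\sum_{v\ge0}(4^{-R}e^{4\sqrt t})^v\le2$, which is (c).

A given set of $h$ positions is weakly increasing with probability
\[
 s_{(h)}(\rho)\le\frac1{h!}\sum_{\sigma\in S_h}\|\rho\|^{h-\mathrm{cyc}(\sigma)}
 \le\frac{(1+h\|\rho\|)^h}{h!}.
\]
So $\Pr[\lambda_1\ge h]\le\big(e^2t(1+h\|\rho\|)/h^2\big)^h\le2^{-h}$ for
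$h\ge C(\sqrt t+t\|\rho\|)$. Together with (b), this proves (a).
\end{proof}

\section{Exponential moments of Haar isometries}

\begin{lemma}\label{lem:haar}
Let $V\in\C^{D\times R}$ be a Haar isometry. For every matrix $K$ and isometry
$V_0$ of the same size, and every $0\le u\le D/4$,
\[
 \E\,e^{\operatorname{Re}\Tr V^\dagger K}\le e^{\|K\|_F^2/(2D)},\qquad
 \E\,e^{u\|V_0^\dagger V\|_F^2}\le e^{4uR^2/D}.
\]
\end{lemma}

\begin{proof}
Realize $V$ as the polar factor of a standard Gaussian matrix $X=V|X|$. Then
$\E[X\mid V]=sV$ with $s=\E\Tr|X|/R$. We have $\E\Tr|X|^2=DR$ and
$\E\Tr|X|^4=DR(D+R)\le2D^2R$. H\"older's inequality gives $s^2\ge D/2$. By
Jensen's inequality, $\E\varphi(V)\le\E\varphi(X/s)$ for convex $\varphi$. The
two resulting Gaussian expectations are $e^{\|K\|_F^2/(4s^2)}$ and
$(1-u/s^2)^{-R^2}$.
\end{proof}

\end{document}
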